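# A Short Proof of Global Convergence for the Panier–Tits Algorithms in Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specifications that must hold over a range of times or frequencies lead to optimization problems with infinitely many constraints. Panier and Tits introduced a class of methods for such problems in which the range is discretized adaptively and a few gradients are carried from one iteration to the next. Assuming continuous first derivatives in the design variables, a constraint qualification and a condition on the line search, they showed that the discretization is refined infinitely often and that every accumulation point of the refinement points is a Kuhn-Tucker point. This paper gives a short, self-contained proof of their theorem under the same hypotheses. Stationarity is read off from a single constraint of the direction-finding program, namely one violated at an explicit test point. Infinite refinement follows from two elementary inequalities of a kind familiar from convex bundle methods. No limits of multipliers or of quadratic programs are taken.

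**Key words.** Semi-infinite optimization, adaptive discretization, feasible directions, bundle methods, global convergence

## 1. Introduction

A design requirement on a time or frequency response imposes one inequality for each point of an interval. The basic model is

$$(P)\qquad \text{minimize } f(x)\quad\text{s.t.}\quad \phi(x,\omega)\le 0\quad\forall\,\omega\in\Omega,$$

where $x\in\mathbb R^n$ and $\Omega$ is a compact interval. Polak and Mayne [1] approached $P$ by running a feasible direction method on finer and finer meshes. Gonzaga, Polak and Trahan [2] lowered the cost by using gradients only at nearly active local maximizers on the mesh. Panier and Tits [3] found that this economy can cause failure when the mesh is coarse. Their remedy is to retain the constraints with nonzero multipliers and to require that a very short step produce a new, significantly different constraint. A revised treatment appears in [4], and related working-set methods in [5,6].

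The main result of [3] is its Theorem 4.7, restated as Theorem 4.4 below. Its proof has two parts. Stationarity is obtained by taking limits of up to $n+2$ multipliers and of the associated points, with separate treatment of the multipliers that tend to zero. To exclude stalling on a fixed mesh, three lemmas first show that the iterates would converge with vanishing stepsizes. All the data of two consecutive quadratic programs are then made to converge along a subsequence, and the two limit programs are compared.

In this paper both parts are replaced by shorter arguments. For stationarity, we test the quadratic program at a point whose cost is below the optimal value. That point must violate a constraint, and the one resulting inequality supplies every estimate needed. To exclude stalling, we bound the change in the optimal value from below in two ways. The old constraints force an increase if the direction changes much, and the new constraint forces one if it changes little. Since the optimal value is never positive, this cannot go on forever.

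The second argument adapts the analysis of null steps in bundle methods, which goes back to Wolfe [7] and was developed for nonconvex problems by Kiwiel [8]. The primal form used here comes from the convex theory, where the base point stays fixed during null steps; see Correa and Lemaréchal [9] and, for a recent account based on one old and one new cut, Díaz and Grimmer [10]. Testing a subproblem along a descent direction is likewise a customary device in the theory of feasible directions (see, e.g., [11]). Our contribution is the reduction of the first part to one violated constraint, together with the observation that uniform continuity alone carries the convex argument over to the second. We know of no shorter proof, although we have been able to make a detailed comparison only with [3], and not with the full texts of [4,5,6].

Section 2 fixes notation and hypotheses, and Section 3 recalls the algorithms. The entire proof is in Section 4. Section 5 contains some closing comments.

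## 2. Preliminaries

The two standing hypotheses are those of [3].

**Assumption 1.** The set $\Omega=[\omega_0,\omega_c]$ is a compact interval, $f$ is continuously differentiable on $\mathbb R^n$, and $\phi$ and $\nabla_x\phi$ are defined and continuous on $\mathbb R^n\times\Omega$.

Write

$$\psi(x)=\max_{\omega\in\Omega}\phi(x,\omega),\qquad \psi^+(x)=\max\{0,\psi(x)\},\qquad S(x)=\{\nabla_x\phi(x,\omega)\mid \phi(x,\omega)=\psi(x)\},$$

and let co denote the convex hull.

**Assumption 2.** If $\psi(x)\ge0$, then $0\notin\operatorname{co}S(x)$.

We call $x^*$ a *Kuhn-Tucker point* for $P$ if $\psi(x^*)\le0$ and

$$\nabla f(x^*)+\sum_{j=1}^{l}\mu_j\nabla_x\phi(x^*,\omega_j)=0$$

for some $l\ge0$, some $\mu_j\ge0$ and some $\omega_j\in\Omega$ with $\mu_j\phi(x^*,\omega_j)=0$.

For a positive integer $q$, let $\Omega_q$ be the uniform mesh dividing $\Omega$ into $q$ intervals, endpoints included. Put

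$$\psi_q(x)=\max_{\omega\in\Omega_q}\phi(x,\omega),\qquad \psi_q^+(x)=\max\{0,\psi_q(x)\},\qquad \Omega_{q,0}(x)=\{\omega\in\Omega_q\mid\phi(x,\omega)=\psi_q^+(x)\}.$$

For $\epsilon>0$, the set $\hat\Omega_{q,\epsilon}(x)$ consists of $\Omega_{q,0}(x)$ and the $\epsilon$-active left local maximizers. These are the mesh points at which $\phi(x,\cdot)$ is at least $\psi_q^+(x)-\epsilon$, exceeds its value at the left neighbor, and is no less than its value at the right neighbor. A missing neighbor imposes no condition.

Since $\phi$ is uniformly continuous on compact sets,

$$z_k\to x\ \text{ and }\ q_k\to\infty\quad\Longrightarrow\quad\psi_{q_k}^+(z_k)\to\psi^+(x).\tag{2.1}$$

Apart from elementary analysis, we use two textbook facts. First, a minimizer of a smooth function under finitely many affine inequalities admits Kuhn-Tucker multipliers. Second, if $G\subset\mathbb R^n$ is compact and $0\notin\operatorname{co}G$, then some $h\in\mathbb R^n$ satisfies $\langle g,h\rangle<-1$ for all $g\in G$ (strict separation).

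## 3. The Class of Algorithms

Everything in this section is taken from [3], in condensed notation. Fix $\gamma>0$. For a given $q$, and for $(y,\omega)\in\mathbb R^n\times\Omega$, define

$$W_q(x,y,\omega)=\max\{\|x-y\|,\ \ \psi_q^+(y)-\phi(y,\omega),\ \ \|x-y\|\,\|\nabla_x\phi(y,\omega)\|\},$$

$$\ell_f(x,d)=\langle\nabla f(x),d\rangle-\gamma\psi_q^+(x),\qquad \ell_{(y,\omega)}(x,d)=\langle\nabla_x\phi(y,\omega),d\rangle-W_q(x,y,\omega).$$

Thus an index $j$ is either the symbol $f$ or a pair $(y,\omega)$. Each $\ell_j(x,d)$ has the form $\langle g,d\rangle-w$ with $w\ge0$, and we call $g$ its *slope* and $w$ its *weight*. For a finite set $J$ of pairs, the direction-finding program in the variables $(d,v)$ is

$$(QP_q(x,J))\qquad\text{minimize }\tfrac12\|d\|^2+v\quad\text{s.t.}\quad\ell_j(x,d)\le v\quad\forall\,j\in\{f\}\cup J.$$

**Algorithm A.**

*Parameters.* $\delta>0$, $\gamma>0$, $\alpha\in(0,1)$.

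*Data.* $\epsilon_0,M_0,N_0>0$, a positive integer $q_0$, and $X_0\in\mathbb R^n$.

*Step 0.* Set $k=0$.

*Step 1. Start of level $k$.* Set $i=0$, $x_0=X_k$ and $J_0=\{x_0\}\times\hat\Omega_{q_k,\epsilon_k}(x_0)$.

*Step 2. Direction.* Solve $QP_{q_k}(x_i,J_i)$, obtaining $(d_i,v_i)$ and multipliers $\lambda_j$.

*Step 3. Tests.* Go to Step 5 if none of the following holds:

- (a) $v_i\ge-\delta\epsilon_k$;
- (b) $\|x_i\|>N_k$;
- (c) $\psi_{q_k}(x_i)\le0$ and $f(x_i)<-M_k$.

*Step 4. Refinement.* Set $\epsilon_{k+1}=\epsilon_k/2$ if (a) holds, $N_{k+1}=2\|x_i\|$ if (b) holds, and $M_{k+1}=-2f(x_i)$ if (c) holds. A quantity whose test fails keeps its value. Set $q_{k+1}=2q_k$ and $X_{k+1}=x_i$, increase $k$ by one, and return to Step 1.

*Step 5. Line search.* Call the line search at $(x_i,d_i,v_i)$ with $q=q_k$ and $M=M_k$, obtaining $t_i$ and $Y_i$.

*Step 6. Update.* Set $x_{i+1}=x_i+t_id_i$ and

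$$J_{i+1}=\{j\in J_i\mid\lambda_j>0\}\ \cup\ \big(\{x_{i+1}\}\times\hat\Omega_{q_k,\epsilon_k}(x_{i+1})\big)\ \cup\ Y_i.$$

Increase $i$ by one and return to Step 2. □

**Line search model.** The input $(x,d,v)$ satisfies $v<0$ and $\ell_j(x,d)\le v$ for $j=f$ and for all $j\in\{x\}\times\Omega_{q,0}(x)$. This is the case in Step 5, because the sets in Steps 1 and 6 are understood to include $\Omega_{q,0}$. The output is a stepsize $t\ge0$ and a finite set $Y\subset\mathbb R^n\times\Omega_q$. With $x^+=x+td$, the requirements are as follows.

- *Phase 1* ($\psi_q(x)>0$). Either $\psi_q(x^+)\le0$ or $\psi_q(x^+)\le\psi_q(x)+\alpha tv$.
- *Phase 2* ($\psi_q(x)\le0$). We have $\psi_q(x^+)\le0$, and either $f(x^+)<-M$ or $f(x^+)\le f(x)+\alpha tv$.

**Condition C.** There is a number $\theta<1$ such that, for any $q$, any $M>0$, any compact $B\subset\mathbb R^n$ and any $\bar v<0$, one can find $\underline t>0$ and $\bar s>0$ with the following property. Whenever the line search is called with $x,d\in B$ and $v<\bar v$, every $(y,\omega)\in Y$ has $\|y\|\le\bar s$, and at least one of these statements is true:

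- (C1) $t\ge\underline t$;
- (C2) $\ell_j(x^+,d)\ge\theta v$ for some $j\in Y\cup\big(\{x^+\}\times\Omega_{q,0}(x^+)\big)$;
- (C3) $\psi_q(x)>0$ and $\psi_q(x^+)\le0$;
- (C4) $\psi_q(x^+)\le0$ and $f(x^+)<-M$.

In [3], (C3) is printed with $\psi$ in place of $\psi_q$, but it is described there as the passage from Phase 1 to Phase 2. Section 5 shows that the proof covers both readings.

## 4. Convergence Analysis

Assumptions 1 and 2 are in force throughout. We begin with what is needed about the quadratic program.

**Proposition 4.1.** The program $QP_q(x,J)$ has a unique solution $(d,v)$, and its optimal value $\tau=\frac12\|d\|^2+v$ satisfies $v\le\tau\le0$. Any associated multipliers $\lambda_j\ge0$ sum to one, and

$$\tfrac12\|e\|^2+\sum_j\lambda_j\ell_j(x,e)=\tau+\tfrac12\|e-d\|^2\qquad\forall\,e\in\mathbb R^n.\tag{4.1}$$

**Proof.** Eliminating $v$ leaves the minimization of a strongly convex function of $d$, so there is exactly one solution. The point $(0,0)$ is feasible, so $\tau\le0$. With $g_j$ the slope of $\ell_j$, the optimality conditions read

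$$\sum_j\lambda_j=1,\qquad d+\sum_j\lambda_jg_j=0,\qquad\lambda_j(\ell_j(x,d)-v)=0.$$

Hence the left side of (4.1) is a quadratic in $e$ with identity Hessian, whose gradient at $e=d$ is zero and whose value there is $\tau$. □

Next we identify the accumulation points.

**Proposition 4.2.** If Algorithm A generates an infinite sequence $\{X_k\}$, then each of its accumulation points is a Kuhn-Tucker point for $P$.

**Proof.** Let $X_{k+1}\to x^*$ as $k\to\infty$ in an infinite set $K$. The numbers $N_k$ never decrease, and they at least double whenever (b) holds. Since $\|X_{k+1}\|$ is bounded on $K$, only finitely many levels $k\in K$ can end with (b). The same reasoning applies to (c), with $M_k$ and $-f(X_{k+1})$. So we may assume that every level $k\in K$ ends with (a). Then $\epsilon_k\to0$, and the last program of level $k\in K$, which is posed at $X_{k+1}$, has optimal value at least $-\delta\epsilon_k$.

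Let $G$ be the compact set consisting of the vectors $\nabla_x\phi(x^*,\omega)$ with $\phi(x^*,\omega)=\psi^+(x^*)$ and, if $\psi(x^*)\le0$, of $\nabla f(x^*)$. It suffices to show that $0\in\operatorname{co}G$. Indeed, the constraint gradients in $G$ form $S(x^*)$ if $\psi(x^*)\ge0$, and there are none otherwise. By Assumption 2, a vanishing convex combination must therefore give $\nabla f(x^*)$ a positive coefficient. Then $\psi^+(x^*)=0$, and dividing by that coefficient yields the Kuhn-Tucker conditions.

Suppose then that $0\notin\operatorname{co}G$, and choose $h$ with $\langle g,h\rangle<-1$ for all $g\in G$. Put $s_k=2\delta\epsilon_k$. For large $k\in K$, the test point $(d,v)=(s_kh,-s_k)$ has cost

$$\tfrac12s_k^2\|h\|^2-s_k<-\tfrac12s_k=-\delta\epsilon_k,$$

so it violates some constraint of the last program of level $k$. If $g_k$ and $w_k$ are the slope and weight of that constraint, the violation says that

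$$0\le w_k<s_k\big(1+\langle g_k,h\rangle\big).\tag{4.2}$$

In particular $\langle g_k,h\rangle>-1$. We obtain a contradiction by showing that $\{g_k\}$ has an accumulation point in $G$. Passing to a subsequence, we may assume that one of two cases holds throughout.

*Case 1: the violated constraint has index $f$.* Then $g_k\to\nabla f(x^*)$, so (4.2) gives $w_k=\gamma\psi_{q_k}^+(X_{k+1})\to0$. By (2.1), $\psi^+(x^*)=0$, and so $\nabla f(x^*)\in G$.

*Case 2: it has index $(y_k,\omega_k)$, with $\omega_k\to\omega^*\in\Omega$.* Let $m_k=\max\{1,\|g_k\|\}$. The definition of $W_{q_k}$ and (4.2) give

$$m_k\|X_{k+1}-y_k\|\le w_k<s_k(1+\|h\|)\,m_k.$$

Cancelling $m_k$ shows that $y_k\to x^*$. Hence $g_k\to\nabla_x\phi(x^*,\omega^*)$, and $w_k\to0$ by (4.2). Since $\psi_{q_k}^+(y_k)-\phi(y_k,\omega_k)\le w_k$, (2.1) gives $\psi^+(x^*)\le\phi(x^*,\omega^*)$. The reverse inequality always holds, so $\nabla_x\phi(x^*,\omega^*)\in G$. □

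Finally, we show that the algorithm cannot stall on one mesh.

**Proposition 4.3.** Under Condition C, every level of Algorithm A ends after finitely many iterations.

**Proof.** Suppose that level $k$ never ends, and omit the subscript $k$. Then, for every $i$, we have $v_i<-\delta\epsilon$ and $\|x_i\|\le N$, and (c) fails. Let $\tau_i=\frac12\|d_i\|^2+v_i$, so that $\tau_i\le0$. We shall prove that $\tau_i\to+\infty$.

Phase 2 is never left once entered, so the phase is eventually constant. As (c) fails, the line search from then on gives

$$F(x_{i+1})\le F(x_i)-\alpha\delta\epsilon\,t_i,$$

with $F=\psi_q$ in Phase 1 and $F=f$ in Phase 2. Since $F$ is bounded on the ball of radius $N$, we have $t_i\to0$. The directions are bounded, because

$$\tfrac12\|d_i\|^2\le-v_i\le-\ell_f(x_i,d_i)\le\|\nabla f(x_i)\|\,\|d_i\|+\gamma\psi_q^+(x_i).$$

Thus $x_{i+1}-x_i\to0$, and Condition C applies with $\bar v=-\delta\epsilon$ and with $B$ a closed ball containing all $x_i$ and $d_i$. It shows that all pairs in all the sets $J_i$ lie in one compact set. It also shows that (C2) holds for all large $i$, since (C1), (C3) and (C4) are then excluded.

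Put $\Delta_i=d_{i+1}-d_i$. We bound $\tau_{i+1}-\tau_i$ from below in two ways.

*The old constraints.* Let $\lambda_j$ be the multipliers at iteration $i$. Every index with $\lambda_j>0$ is still present at iteration $i+1$. Moreover $\ell_f(x,d)$ and $\ell_{(y,\omega)}(x,d)$ are continuous in $(x,d,y,\omega)$, hence uniformly continuous on compact sets. So, for some numbers $\eta_i\to0$,

$$v_{i+1}\ge\sum_j\lambda_j\ell_j(x_{i+1},d_{i+1})\ge\sum_j\lambda_j\ell_j(x_i,d_{i+1})-\eta_i.$$

Adding $\frac12\|d_{i+1}\|^2$ and using (4.1) with $e=d_{i+1}$, we get

$$\tau_{i+1}-\tau_i\ge\tfrac12\|\Delta_i\|^2-\eta_i.\tag{4.3}$$

*The new constraint.* For large $i$, let $j$ be the pair supplied by (C2) and let $g_i$ be its slope. Step 6 places $j$ in $J_{i+1}$, so

$$v_{i+1}\ge\ell_j(x_{i+1},d_{i+1})=\ell_j(x_{i+1},d_i)+\langle g_i,\Delta_i\rangle\ge\theta v_i+\langle g_i,\Delta_i\rangle.$$

Adding the inequality $\frac12\|d_{i+1}\|^2\ge\frac12\|d_i\|^2+\langle d_i,\Delta_i\rangle$, we get

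$$\tau_{i+1}-\tau_i\ge(\theta-1)v_i+\langle g_i+d_i,\Delta_i\rangle\ge c-L\|\Delta_i\|,\tag{4.4}$$

where $c=(1-\theta)\delta\epsilon>0$ and $L>0$ is an upper bound on all $\|g_i+d_i\|$.

If $\|\Delta_i\|\le c/(2L)$, then (4.4) gives $\tau_{i+1}-\tau_i\ge c/2$. Otherwise (4.3) gives $\tau_{i+1}-\tau_i\ge c^2/(8L^2)-\eta_i$. Hence $\tau_i\to+\infty$, which contradicts $\tau_i\le0$. □

Propositions 4.2 and 4.3 together give Theorem 4.7 of [3].

**Theorem 4.4** (Panier and Tits). Let Assumptions 1 and 2 hold, and let the line search conform to the model of Section 3 and satisfy Condition C. Then, for any initial data, the sequence $\{X_k\}$ generated by Algorithm A is infinite, and all its accumulation points are Kuhn-Tucker points for $P$.

## 5. Discussion

The proof dispenses with several ingredients of the original one. It needs no lower bound on $\|d_i\|$, no convergence of the iterates within a level, and no continuity property of solutions of quadratic programs. Subsequences are extracted only in Proposition 4.2, and only for one constraint. In [3] the multipliers are chosen so that at most $n+1$ of those attached to pairs are nonzero, and this bound is used in passing to the limit. Here it plays no role, so any choice of multipliers is allowed in Step 2.

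The two parts also use different features of the algorithm. Proposition 4.2 depends on the weights and the refinement tests, but not on the line search or on which pairs are stored. The memory rule and Condition C enter only in Proposition 4.3, where they produce (4.3) and (4.4).

Lastly, suppose that (C3) is read literally as in [3], that is, as $\psi(x)>0$ and $\psi(x^+)\le0$. This cannot occur at two consecutive iterations. In the proof of Proposition 4.3, inequality (4.3) then still holds at every iteration, and (4.4) holds at one or both of any two consecutive late iterations. So $\tau_{i+2}-\tau_i$ is eventually bounded below by a positive constant, and the same contradiction follows.

## References

[1] E. Polak and D. Q. Mayne, "An Algorithm for Optimization Problems with Functional Inequality Constraints," *IEEE Trans. Automat. Control*, 21, pp. 184–193, 1976.

[2] C. Gonzaga, E. Polak and R. Trahan, "An Improved Algorithm for Optimization Problems with Functional Inequality Constraints," *IEEE Trans. Automat. Control*, 25, pp. 49–54, 1980.

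[3] E. R. Panier and A. L. Tits, "Globally Convergent Algorithms for Semi-Infinite Optimization Problems Arising in Engineering Design," Systems Research Center, University of Maryland, Technical Report TR 87-28, 1987.

[4] E. R. Panier and A. L. Tits, "A Globally Convergent Algorithm with Adaptively Refined Discretization for Semi-Infinite Optimization Problems Arising in Engineering Design," *IEEE Trans. Automat. Control*, 34, pp. 903–908, 1989. Also Technical Report TR 88-16.

[5] J. L. Zhou and A. L. Tits, "An SQP Algorithm for Finely Discretized Continuous Minimax Problems and Other Minimax Problems with Many Objective Functions," *SIAM J. Optim.*, 6, pp. 461–487, 1996.

[6] C. T. Lawrence and A. L. Tits, "Feasible Sequential Quadratic Programming for Finely Discretized Problems from SIP," Institute for Systems Research, University of Maryland, Technical Report TR 97-12, 1997.

[7] P. Wolfe, "A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions," *Math. Programming Study*, 3, pp. 145–173, 1975.

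[8] K. C. Kiwiel, *Methods of Descent for Nondifferentiable Optimization* (Lecture Notes in Mathematics 1133). Berlin, Springer-Verlag, 1985.

[9] R. Correa and C. Lemaréchal, "Convergence of Some Algorithms for Convex Minimization," *Math. Programming*, 62, pp. 261–275, 1993.

[10] M. Díaz and B. Grimmer, "Optimal Convergence Rates for the Proximal Bundle Method," arXiv:2105.07874, 2021.

[11] E. Polak, *Optimization: Algorithms and Consistent Approximations*. New York, Springer-Verlag, 1997.
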